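# Estimating the expected output of MLPs with worst-case weights more efficiently than sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) showed that the mean output of a wide MLP with random weights can be estimated faster than by Monte Carlo sampling. They left trained and adversarially chosen networks open, and expected these to require knowledge of how the weights were selected. We show that no such knowledge is needed. In the same theoretical setting, of fixed depth and polynomial activations, we give a deterministic algorithm with error $\varepsilon$ on *every* network whose operator norms and mean pre-activations are bounded. It takes time $n^{O(1)}\varepsilon^{-1.71}$, where the exponent of the width $n$ is an absolute constant. A randomized version needs no assumption on the weights and takes time $n^{O(1)}\varepsilon^{-1.01}$. For ReLU and smooth activations we obtain deterministic worst-case approximation schemes with a worse dependence on $\varepsilon$. For ReLU, substantially improving this dependence would derandomize threshold circuits.

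## 1 Introduction

The weights of a network determine its expected output. The usual way to find this expectation nevertheless treats the network as a black box, and spends about $\varepsilon^{-2}$ forward passes to reach error $\varepsilon$. Mechanistic estimation asks whether reading the weights can do better.

Wu et al. (2026) answered this for multilayer perceptrons (MLPs) at initialization. Their algorithm discards high-order cumulants, which are small when the weights are independent Gaussians. The networks whose behavior matters, however, are trained. Training can align the weights so that the discarded terms are large, and training against an estimator can seek out exactly such alignments. Wu et al. therefore identify learned and adversarial weights as a key challenge, and suggest that meeting it will require the training trajectory or the adversary's selection process.

Our main result is an estimator that beats the sampling rate in the worst case, using only the final weights. For fixed depth, polynomial activations and mean squared error $\varepsilon^2=n^{-K}$ with integer $K\ge3$, the running times compare as follows.

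| Method | Weights | Deterministic | Time |
|---|---|---|---|
| Monte Carlo | any | no | $n^{K+2}$ |
| Wu et al. | i.i.d. Gaussian, on average | yes | $n^{K}$ |
| Theorem 5.1 | any bounded | yes | $n^{0.854K+O(\sqrt K)}$ |
| Theorem 5.2 | any | no | $n^{K/2+O(\sqrt K)}$ |

The constants in our exponents do not depend on the depth or the activations. This is essential, since exact computation is possible in time $n^{C}$ with $C$ exponential in the depth. Our constants are large, and the results are asymptotic rather than practical.

The main idea is to expand the expected output so that every term is either cheap to compute or small, and then to make the smallness cheap to certify.

The paper is organized as follows.

- Section 2 states the problem, and Section 3 introduces the tools.
- Section 4 outlines the algorithms, and Section 5 states the theorems.
- Sections 6 and 7 discuss consequences, open problems and earlier work.

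The technical supplement contains the precise algorithms and the proofs.

## 2 Problem statement

### 2.1 MLP definition

An MLP with $L$ hidden layers and width $n\ge2$ has parameters $\theta=(W^{(\ell)},\beta^{(\ell)})_{\ell\le L+1}$, with $W^{(\ell)}\in\mathbb R^{n\times n}$ and $\beta^{(\ell)}\in\mathbb R^n$. On input $X=X^{(0)}\sim\mathcal N(0,I_n)$, it computes
$$Z^{(\ell)}=W^{(\ell)}X^{(\ell-1)}+\beta^{(\ell)},\qquad X^{(\ell)}=\phi_\ell(Z^{(\ell)}),\qquad M_\theta(X)=Z^{(L+1)}.$$
Write $m^{(\ell)}=\mathbb EZ^{(\ell)}$ and $Y^{(\ell)}=Z^{(\ell)}-m^{(\ell)}$. Unmarked norms are Euclidean for vectors and operator norms for matrices. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm.

**Definition 2.1.** For $B\ge2$, the network is *$B$-bounded* if $\|W^{(\ell)}\|\le B$ for $\ell\le L+1$ and $\|m^{(\ell)}\|_\infty\le B$ for $\ell\le L$.

Randomly initialized networks with polynomial activations are $(\log n)^{O(1)}$-bounded with high probability (Section S.4). Bounded operator norm is also the standard scaling for feature learning (Yang et al., 2023). The definition allows any dependence between the weights.

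### 2.2 Central estimation problem

Given $\theta$ and $0<\varepsilon<1$, and $B$ where relevant, estimate $\mu(\theta)=\mathbb E M_\theta(X)$. The guarantee must hold for each $\theta$ separately. Time counts arithmetic operations, comparisons and evaluations of the activations.

### 2.3 Monte Carlo sampling baseline

Averaging $\lceil\varepsilon^{-2}\rceil$ forward passes takes time $\Theta(n^2/\varepsilon^2)$. Its mean squared error in coordinate $i$ is of order $\varepsilon^2\operatorname{Var}M_\theta(X)_i$.

## 3 Mathematical preliminaries

### 3.1 Hermite expansions

Let $\Pi_j$ be the projection onto Hermite degree $j$, and define $\Pi_{\le q}$ and $\Pi_{>q}$ similarly. The Wick monomial ${:}X_{i_1}\cdots X_{i_j}{:}$ is $\Pi_j(X_{i_1}\cdots X_{i_j})$. We use four standard facts (Janson, 1997; Pisier, 1986).

- **(G1)** A product of two Wick monomials is a sum over the partial matchings between their variables. A matched pair $X_i,X_{i'}$ contributes $\mathbb 1[i=i']$, and the unmatched variables form a Wick monomial.
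- **(G2)** $\mathbb E\|\nabla^jF\|_F^2=\sum_{t\ge j}\frac{t!}{(t-j)!}\|\Pi_tF\|_2^2$ and $\|\mathbb E\nabla^jF\|_F^2=j!\,\|\Pi_jF\|_2^2$.
- **(G3)** If $F$ is a polynomial of degree at most $q$ and $p\ge2$, then $\|F\|_p\le(p-1)^{q/2}\|F\|_2$.
- **(G4)** If $F$ is centered and $\lambda$-Lipschitz, then $\|F\|_2\le\lambda$ and $\|F\|_p\le2\lambda\sqrt p$ for $p\geq 2$.

### 3.2 Diagrams and graph sums

Let $G=(V,E)$ be a connected multigraph, with loops allowed and an $n\times n$ matrix $A_e$ on each oriented edge. Its *graph sum* is
$$S(G)=\sum_{\mathbf i\in[n]^V}A(\mathbf i),\qquad A(\mathbf i)=\prod_{e\in E}A_e(i_{\mathrm{head}(e)},i_{\mathrm{tail}(e)}).$$

**Definition 3.1.** A *diagram* is such a graph with a root vertex and $j\ge0$ legs, attached at vertices $v_1,\dots,v_j$. Its value is the random vector
$$D_i=\sum_{\mathbf i:\ i_{\rm root}=i}A(\mathbf i)\ {:}X_{i_{v_1}}\cdots X_{i_{v_j}}{:}\,.$$
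It is *closed* if $j=0$ and *open* otherwise. It is *admissible* if every bridge has a leg on its side away from the root.

Open diagrams have mean zero. Closed diagrams are deterministic, and closed admissible diagrams are bridgeless. Entry $i$ of a closed diagram is the graph sum obtained by adding a loop labeled $e_ie_i^\top$ at the root.

### 3.3 A hash expansion of the identity

Pad with zeros so that $n=2^b$, and identify $[n]$ with the field $\mathbb F_{2^b}$, written in bits. A *seed* is a pair $(\alpha,\sigma)$ of field elements with $\alpha\ne0$. Put $\chi_i=(-1)^{\langle\sigma,i\rangle}$, using the inner product of bit strings. Define $H_0(i,j)=\chi_i\chi_j$ and, for $1\le h\le b$,
$$H_h(i,j)=-\chi_i\chi_j\,\mathbb 1[\alpha i\text{ and }\alpha j\text{ first differ in bit }h].$$
We call $h$ the *level*.

**Lemma 3.2.** Let expectations be over a uniform seed.

1. For every seed, $\sum_{h=0}^bH_h=I$.
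2. $H_h=P_hQ_h^\top$, where $P_h$ and $Q_h$ are $n\times2^h$ with rows of norm one, and $\mathbb E\,Q_hQ_h^\top=I$.
3. For every $i$ and $x\in\mathbb R^n$, $\ \mathbb E\big(\sum_jH_h(i,j)x_j\big)^2\le2^{1-h}\|x\|^2$.

*Proof.* Distinct strings have exactly one first difference, which gives (1). For (2), take $P_0=Q_0=\chi$. For $h\ge1$, row $j$ of $Q_h$ has the single entry $\chi_j$, in the column given by the first $h$ bits of $\alpha j$. Define $P_h$ in the same way, with the sign and the $h$th bit flipped. Averaging over $\sigma$ gives $\mathbb E\chi_j\chi_{j'}=\mathbb 1[j=j']$. This proves (2) and removes the cross terms in (3). Finally, $\alpha(i-j)$ is a uniform nonzero element when $i\neq j$, so $\mathbb EH_h(i,j)^2\le2^{1-h}$. ∎

## 4 Methods

### 4.1 Diagram propagation

We store each layer as a numerical mean vector together with a list of open diagrams for its fluctuation. Applying a polynomial activation produces a new list. We estimate its closed diagrams to obtain the next mean, and pass on its open diagrams unevaluated. Every closed diagram that occurs is bridgeless, so the problem reduces to estimating bridgeless graph sums.

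### 4.2 Estimating a graph sum

Choose a spanning tree, and call the other edges *chords*. We insert $I=\sum_hH_h$ into the chords one at a time, and abandon a term once the sum $w$ of its levels passes a threshold. With random seeds, a term of total level $w$ has size about $2^{-w/2}$, and summing over its chord indices costs $2^w$. This reproduces the sampling rate. Three further steps improve on it. We omit powers of $n$ and small losses in the exponents.

1. **Faster contraction.** We cut the tree into a bounded number of pieces and reorder them, so that chords carrying at most half of the total level are open at any time. This reduces the cost to $2^{w/2}$.
2. **Certified seeds.** We search for each seed, using exactly computed norms of partial contractions to confirm the expected decay.
3. **Unbalanced certificates.** Computing a norm doubles the exponent, which would cancel the first gain. We therefore split the graph in two and compute the norm of each side. We can arrange that each side contains at most half of the total level, while the two together contain a fraction $2-\sqrt2$ of it.

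A budget of $2^{w/2}$ thus certifies an error of $2^{-(2-\sqrt2)w/2}$. The resulting exponent of $1/\varepsilon$ is
$$c_0=\frac1{2-\sqrt2}=1+\frac1{\sqrt2}\approx1.707.$$

### 4.3 Variants

The *randomized* algorithm omits the certificates. It shares its hashes among all diagrams, so that its error depends only on the variance of the output.

For *non-polynomial* activations, we replace multiplication by a pre-activation with its restriction to low Hermite degree. The restriction is a bounded operator, which makes polynomial approximation stable from layer to layer.

## 5 Theoretical results

Throughout, $0<\delta<1$, and the constants hidden in exponents of $n$ are absolute.

**Theorem 5.1.** Fix $L$, $\delta$ and polynomial activations. There are a constant $C$ and a deterministic algorithm that, for every $B$-bounded $\theta$ and every $\varepsilon$, outputs $\hat\mu$ with $\|\hat\mu-\mu(\theta)\|\le\varepsilon$ in time
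$$B^C\,n^{O(1/\delta)}\,\varepsilon^{-c_0-\delta}.$$
The same holds for the partial derivatives of $\mu$ with respect to all the parameters.

**Theorem 5.2.** Fix $L$, $\delta$ and polynomial activations. There are a constant $C$ and a randomized algorithm that, for every $\theta$ and $\varepsilon$, runs in time $Cn^{O(1/\delta)}\varepsilon^{-1-\delta}$ and outputs an unbiased estimate with
$$\mathbb E(\hat\mu_i-\mu(\theta)_i)^2\le\varepsilon^2\operatorname{Var}M_\theta(X)_i\quad\text{for all }i.$$

Taking $\delta=K^{-1/2}$ and $B=n^{o(1)}$ gives the table in the introduction.

Call $\phi$ *$A$-smooth* if $\sup|\phi^{(j)}|\le(Aj)^j$ for all $j\ge1$. GELU, tanh and softplus are $A$-smooth for a constant $A$.

**Theorem 5.3.** Fix $L$. There are a constant $C$ and a deterministic algorithm that, for every $\theta$ with $\max_\ell\|W^{(\ell)}\|\le B$, outputs $\hat\mu$ with $\frac1n\|\hat\mu-\mu(\theta)\|^2\le\varepsilon^2$. Its running time is

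- $n^{O(1)}\exp\big((A+B+\log\frac1\varepsilon)^C\big)$ for $A$-smooth activations, and
- $n^{O(1)}\exp\big((B/\varepsilon)^C\big)$ for 1-Lipschitz activations, including ReLU.

Theorem 5.3 does not match sampling. For ReLU there is a complexity-theoretic obstacle to doing so.

**Proposition 5.4.** Suppose that for every $L$ and $\gamma>0$, a deterministic Turing machine meets the guarantee of Theorem 5.3 for rational ReLU networks with $B=2$, in time $\exp(\varepsilon^{-\gamma})$ times a polynomial in the input length. Then for every fixed depth and every $\gamma>0$, the acceptance probability of a majority circuit of size $S$ can be approximated within $1/10$ in deterministic time $O(\exp(S^\gamma))$.

Theorems 5.1 and 5.3 rest on the following result.

**Theorem 5.5.** Let $G$ be connected and bridgeless, with $\|A_e\|\le1$ for all $e$. Then $S(G)$ can be computed within $\varepsilon$ deterministically in time $2^{O(|E|^2)}n^{O(1/\delta)}\varepsilon^{-c_0-\delta}$.

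Exact evaluation of these sums includes counting the cliques of a given size in an $n$-vertex graph.

## 6 Discussion

### 6.1 Structure without a training trajectory

Wu et al. propose separating a trained network into a structured part and a random part, with the training history identifying the structure. The hash expansion makes this separation unnecessary. Its terms of high rank are small whatever the weights are, and its terms of low rank can all be computed.

The deterministic algorithm never runs the network on an input, and each run amounts to a proof that $\mu(\theta)$ is within $\varepsilon$ of the answer. It is therefore a deductive estimator in a strict sense, although it does not explain the network in human terms. Proposition 5.4 shows a setting in which extra information may still help: deep networks with sharp nonlinearities, at high precision.

### 6.2 Mechanistic training

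An average-case guarantee need not survive training, because the weights become correlated with the errors of the estimator. Theorem 5.1 does survive it. As long as the iterates remain $B$-bounded, every estimated gradient is accurate, for any optimizer and any number of steps. This includes distillation with squared loss, since the student, the teacher and the loss together form a polynomial MLP.

### 6.3 Open problems

The overhead in $n$ puts the crossover with sampling far outside the practical range. Can a deterministic worst-case algorithm run in time $\tilde O(n^3+n^2/\varepsilon^2)$? We also do not know the optimal exponent of $1/\varepsilon$, whether smooth activations allow polynomial dependence on $1/\varepsilon$, or how to handle depth that grows with the width.

## 7 Related work

### 7.1 Mechanistic estimation

Christiano et al. (2022) introduced cumulant propagation, and the goal of matching sampling was set out by the Alignment Research Center (2025). The closest work is Wu et al. (2026), from which we take the problem and the use of diagrams to describe the layers. Their error bounds average over Gaussian weights.

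### 7.2 Graph sums and sketching

Writing a bridgeless graph sum as a product of operators of norm at most one is due to Mingo and Speicher (2012), who build on Bai and Silverstein. The partial sums of our $H_h$ come from count sketches (Charikar et al., 2002). Dobra et al. (2002) and Heddes et al. (2026) sketch the edges of a tensor network to obtain randomized estimates at cost proportional to $\varepsilon^{-2}$. Theorem 5.5 is deterministic and has a smaller exponent. Exact contraction is governed by treewidth (Markov and Shi, 2008).

### 7.3 Multilevel methods and derandomization

Truncation by total level follows Smolyak (1963) and Haji-Ali et al. (2016). Aitchison (2019) uses tensor contraction to average over many combinations of samples. Our seed search is in the spirit of pessimistic estimators (Raghavan, 1988), and our ordering of the pieces adapts greedy peeling (Asahiro et al., 2000). De and Servedio (2014) give a deterministic approximation scheme for low-degree polynomial threshold functions, based on a regularity lemma.

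## 8 Conclusion

At fixed depth and with polynomial activations, reading the weights beats the sampling rate for every bounded network, however it was produced. The main remaining task is to reduce the overhead.

## References

- L. Aitchison. Tensor Monte Carlo: particle methods for the GPU era. *NeurIPS*, 2019.
- Alignment Research Center. Competing with sampling. Blog post, 2025.
- Y. Asahiro, K. Iwama, H. Tamaki, T. Tokuyama. Greedily finding a dense subgraph. *J. Algorithms*, 2000.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- E. W. Cheney. *Introduction to Approximation Theory*. 1966.
- P. Christiano, E. Neyman, M. Xu. Formalizing the presumption of independence. arXiv:2211.06738, 2022.
- A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.
- A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.
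- A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.
- M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. 1997.
- A. Lempel, S. Even, I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.
- I. Markov, Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.*, 2008.
- J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.
- P. Raghavan. Probabilistic construction of deterministic algorithms. *J. Comput. Syst. Sci.*, 1988.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
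- W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
- G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

# S Technical supplement

Sections S.1–S.3 prove Theorem 5.5. Sections S.4–S.7 prove the other results in order.

## S.1 Diagrams and their sizes

**Lemma S.1.** Sums of admissible diagrams are closed under coordinatewise products, multiplication by diagonal matrices, and the projections $\Pi_j$. Sums of open admissible diagrams are also closed under multiplication by arbitrary matrices.

*Proof.* A diagonal matrix adds a loop at the root, and $\Pi_j$ selects the diagrams with $j$ legs. An arbitrary matrix adds a new root, joined to the old one by a bridge. This bridge has a leg on its far side if the diagram is open.

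By (G1), the product of two diagrams is obtained by identifying their roots and summing over partial matchings between their legs. Each matched pair becomes an edge labeled $I$. A new edge is not a bridge, because both factors are connected to the root. So a bridge of the product was a bridge of one factor, with a leg on its far side. That leg is still unmatched, since otherwise the bridge would lie on a cycle through the other factor. ∎

We next put a connected bridgeless graph into the input–output form of Mingo and Speicher. Fix vertices $x$ and $y$, possibly equal, and modify the graph as follows.

1. Add an identity loop at every vertex.
2. Replace each vertex of degree $r$ by a cycle of $r$ identity edges, with one of its edge ends at each cycle vertex.
3. Subdivide an edge of the cycle of $x$ by a new vertex $x'$, and an edge of the cycle of $y$ by another new vertex $y'$, using identity labels.

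The graph sum is unchanged. The new graph has $N=O(|E|+1)$ vertices, no loops, no bridges and maximum degree 3. It is 2-connected, because a cut vertex of degree at most 3 is incident to a bridge. Hence its vertices can be numbered $1,\dots,N$, with $x'=1$ and $y'=N$, so that every other vertex has both an earlier and a later neighbor (Lempel et al., 1967).

Orient all edges forward, transposing labels as needed. Give vertex 1 a dangling input, and give vertex $N$ a dangling output labeled $I$. Every vertex now has three edge ends, including at least one input and one output. At each vertex with two inputs, call one of them a *chord*. The remaining non-dangling edges form a spanning tree $T$, in which each $v>1$ has an earlier parent.

Associate to $v$ the *gate*
$$e_i\mapsto\bigotimes_{e\text{ leaving }v}A_ee_i\qquad\text{or}\qquad e_i\otimes e_j\mapsto\mathbb 1[i=j]\bigotimes_{e\text{ leaving }v}A_ee_i,\tag{1}$$
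according to its number of inputs. Here $j$ is the index on the chord. The norm of the gate is at most the product of the norms of its labels. Applying the gates in order gives an operator $\Gamma$ on $\mathbb R^n$ with
$$\sum_{\mathbf i}\xi_{i_x}\zeta_{i_y}A(\mathbf i)=\langle\zeta,\Gamma\xi\rangle,\qquad\|\Gamma\|\le\prod_e\|A_e\|.\tag{2}$$
In particular, $S(G)=\langle\mathbf 1,\Gamma\mathbf 1\rangle$.

## S.2 Contraction orders

Consider a loopless multigraph on $V$ with maximum degree at most 3 and a spanning tree $T$. Give each tree edge weight $b$, and each chord a weight in $[0,b]$, its level. For $U\subseteq V$, let $w(U)$ be the total level of the chords with both ends in $U$, and put $w=w(V)$. Let $\kappa(U)$ be the number of components of $T$ restricted to $U$.

A contraction order for $U$ starts from singletons and merges two clusters at a time until one remains. The cost of a merge is the total weight of the edges inside $U$ that leave at least one of the two clusters. Let $\operatorname{cost}(U)$ be the minimum, over orders, of the largest merge cost. It does not increase when weights are lowered or vertices are removed. A tensor network on $U$ with no open indices, in which an edge of weight $t$ has dimension $2^t$, can be contracted in $O(|U|2^{\operatorname{cost}(U)})$ operations.

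**Lemma S.2.** For every integer $k\ge1$:

(a) $\operatorname{cost}(V)\le(\frac12+\frac8k)w+(k+8)b$.

(b) There is a partition $V=U\sqcup U'$ with $\kappa(U)+\kappa(U')\le k$ such that
$$\operatorname{cost}(U),\operatorname{cost}(U')\le\left(\tfrac14+\tfrac{10}k\right)w+(k+10)b,\qquad w(U)+w(U')\ge\left(2-\sqrt2-\tfrac{12}k\right)w-9b.$$

*Proof.* **Pieces.** The *load* of a vertex set is the total level of the chord ends that it contains, so $V$ has load $2w$. Root $T$ at a leaf, so that each vertex has at most two children. Repeatedly cut off a minimal descendant subtree of load greater than $2w/k$. There are fewer than $k$ of these. Together with the remainder, they partition $T$ into at most $k$ subtrees, the *pieces*. By minimality, each has load at most
$$\Lambda=4w/k+3b.$$

**Ordering.** Suppose that $w>0$. We remove the pieces one at a time, so that the remaining set $R$, of load $z$, always satisfies
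$$w(R)\ge\frac{z(z-\Lambda)}{4w}.\tag{3}$$
This holds for $R=V$, and pieces of load zero can be removed freely. Otherwise, each chord inside $R$ meets at most two pieces. So there is a piece, of some load $t>0$, whose removal lowers $w(R)$ by at most $2t\,w(R)/z$. Remove it. If $z\ge2t$, then (3) is preserved, because
$$(z-2t)(z-\Lambda)-(z-t)(z-t-\Lambda)=t(\Lambda-t)\ge0.$$
If $z<2t$, the new load is below $\Lambda$ and (3) is trivial.

By (3), the chords leaving $R$ have total level
$$z-2w(R)\le z\Big(1-\frac z{2w}\Big)+\Lambda\le\frac w2+\Lambda.\tag{4}$$
If $w=0$, the final bound holds for any order.

**Cost.** Let $U$ be a union of pieces. First contract each of its pieces from the leaves upward, merging completed child subtrees into their parent. Such a merge involves at most three tree edges within the piece, at most $k-1$ tree edges between pieces, and chords of total level at most $\Lambda$. Then absorb the pieces one at a time, in the order constructed above from the chords inside $U$. By (4),
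$$\operatorname{cost}(U)\le w(U)/2+2\Lambda+(k+2)b.\tag{5}$$
This proves (a), and also (b) when $w=0$.

**Partition.** For $w>0$, let $U$ be the first remaining set in the ordering of $V$ with $w(U)\le w/2$. Then $w(U)>w/2-\Lambda$, and so $w(U')<w/2+\Lambda$. The cost bounds follow from (5). By (3), the load of $U$ is at most $\sqrt2\,w+\Lambda$. Subtracting $2w(U)$, the chords between $U$ and $U'$ have total level at most $(\sqrt2-1)w+3\Lambda$. This proves the last inequality. ∎

## S.3 Proof of Theorem 5.5

Put $G$ in the form of Section S.1, with vertex set $V=[N]$.

### Terms and their norms

A *term at stage $v$* assigns a seed and a level $h$ to each chord whose head is at most $v$. Its value is $\langle\mathbf 1,\Gamma\mathbf 1\rangle$ with $\mathbb 1[i=j]$ replaced by $H_h(i,j)$ in the corresponding gates (1). Later gates are unchanged, and their chords have weight zero when we compute $w$ and $\operatorname{cost}$. The term at stage 0 has value $S(G)$. By Lemma 3.2(1), for any choice of seed, a term equals the sum of its extensions over the levels of the next chord.

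On each assigned chord, write $H_h=P_hQ_h^\top$. Absorb $P_h$ into the gate at the head and $Q_h$ into the gate at the tail, so that the chord has dimension $2^h$. For $U\subseteq V$, let $\Psi_U$ be the tensor obtained by contracting the gates in $U\cap[v]$ along the edges between them, leaving all other indices open. An empty contraction is 1.

The gates after $v$ have norm at most one, and $\|\mathbf 1\|^2=n$. Also, $\Psi_V$ is a contraction of $\Psi_U$ with $\Psi_{V\setminus U}$. By Cauchy–Schwarz,
$$|\text{value}|\le n\|\Psi_V\|_F\le n\|\Psi_U\|_F\|\Psi_{V\setminus U}\|_F.\tag{6}$$

**Lemma S.3.** Extend a term from stage $v-1$ to stage $v$, changing $\Psi_U$ to $\Psi_U'$. If $v$ is the head of a chord, use level $h$ and a uniform seed. Let $a_U=n$ if $v$ lies in $U$ and has no parent in $U$, and $a_U=1$ otherwise. Let $h_U=h$ if the chord exists and has both ends in $U$, and $h_U=0$ otherwise. Then
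$$\mathbb E\|\Psi_U'\|_F^2\le2a_U2^{-h_U}\|\Psi_U\|_F^2.$$

*Proof.* Suppose that $v\notin U$. Then either nothing changes or $Q_h^\top$ is applied to one open index. The latter preserves the expected squared norm, by Lemma 3.2(2).

Suppose that $v\in U$. If $v$ has no parent in $U$, first tensor $\Psi_U$ with $\sum_ie_i\otimes e_i$, which supplies the input and leaves one index open. This multiplies the squared norm by $n$. In either case the tensor now carries the input index $i$. There are three possibilities.

- If $v$ is not the head of a chord, no step is needed.
- If the tail of the chord is outside $U$, the slice at $i$ is tensored with row $i$ of $P_h$. This preserves the norm.
- If the tail is in $U$, the tensor $\Psi(i,j,\cdot)$ becomes $\sum_jH_h(i,j)\Psi(i,j,\cdot)$. By Lemma 3.2(3), this multiplies the expected squared norm by at most $2^{1-h}$.

Finally we apply $e_i\mapsto\bigotimes_eA_ee_i$, which has norm at most one. ∎

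### The algorithm

Fix an integer $k\ge48$, and put
$$g=2-\sqrt2-\tfrac{12}k\ge\tfrac13,\qquad\rho=2^{N+2}(b+1),$$
$$J=g^{-1}\log_2\!\big(\rho^{4N}n^{k+11}\varepsilon^{-2}\big),\qquad J'=\left(\tfrac14+\tfrac{10}k\right)(J+b)+(k+10)b.$$
Starting from stage 0, process a term recursively, using the first rule that applies.

1. If $w>J$, drop the term and return 0.
2. If the stage is $N$, return the exact value, using an optimal contraction order.
3. If the next vertex is not the head of a chord, pass to the next stage.
4. Otherwise, search for a seed such that
$$\|\Psi_U'\|_F^2\le\rho\,a_U2^{-h_U}\|\Psi_U\|_F^2\tag{7}$$
for every level $h$ and every $U\subseteq V$ whose current cost is at most $J'$. Process the $b+1$ extensions with this seed, and return the sum of the results.

A suitable seed exists. By Lemma S.3 and Markov's inequality, each of the at most $2^N(b+1)$ conditions fails with probability at most $2/\rho$.

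### Error analysis

The error is the sum of the values of the dropped terms, of which there are at most $(b+1)^N\le\rho^N$. A dropped term has $J<w\le J+b$. Apply Lemma S.2(b) to its levels.

Both $U$ and $U'$ have cost at most $J'$ for this term, and hence for all of its ancestors. So (7) held for both sets at every step leading to it. (In rule 3 it holds automatically.) Each component of $T$ restricted to $U$ has exactly one vertex with no parent in $U$. Multiplying the inequalities therefore gives
$$\|\Psi_U\|_F^2\le\rho^Nn^{\kappa(U)}2^{-w(U)},$$
and likewise for $U'$. By (6),
$$|\text{value}|\le n\,\rho^Nn^{k/2}\,2^{-(gJ-9b)/2}=\varepsilon\rho^{-N}.$$
The total error is thus at most $\varepsilon$.

### Running time

There are $\rho^{O(N)}$ terms, and fewer than $n^2$ seeds to try for each. Costs and optimal orders are found by exhaustive search in time $N^{O(N)}$.

To compute a squared norm in (7), pair each gate in $U\cap[v]$ with a copy of itself and sum over its open indices. This takes time $n^{O(1)}$, because a gate has three indices of dimension at most $n$. It leaves a network with no open indices and squared edge dimensions. Assigning the new chord raises the cost by at most $b$, so this network is contracted in time $O(N4^{J'+b})$. By Lemma S.2(a), rule 2 takes no longer. The total time is
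$$\rho^{O(N)}n^{O(1)}4^{J'}=\rho^{O(N)}n^{O(k)}\varepsilon^{-(1+40/k)/g}.$$
Here $\rho^{O(N)}\le2^{O(N^2)}n$ and $(1+40/k)/g=c_0+O(1/k)$. Taking $k$ to be a large multiple of $1/\delta$ proves the theorem. ∎

## S.4 Proof of Theorem 5.1

In this section, $C$ denotes constants that depend only on $L$, $\delta$ and the activations.

The vector $Y^{(1)}=W^{(1)}X$ is an open admissible diagram. Suppose that $Y^{(\ell)}$ is a sum of such diagrams. Coordinatewise,
$$X^{(\ell)}=\sum_t\frac{\phi_\ell^{(t)}(m^{(\ell)})}{t!}\,(Y^{(\ell)})^t,$$
which is a sum of admissible diagrams by Lemma S.1. The closed ones sum to $\mathbb EX^{(\ell)}$. Applying $W^{(\ell+1)}$ to the open ones gives $Y^{(\ell+1)}$.

This produces at most $C$ diagrams, each with at most $C$ edges. Their labels are weight matrices, identities, and diagonal matrices whose entries are fixed polynomials of the means. Let $F_\ell(W,u)$ be the sum of the closed diagrams at layer $\ell$, with vectors $u^{(1)},\dots,u^{(\ell)}$ substituted for the means. Then
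$$m^{(\ell+1)}=W^{(\ell+1)}F_\ell(W,m)+\beta^{(\ell+1)}.\tag{8}$$

**Stability.** When all the weight matrices have norm at most $2B$ and all the substituted entries lie in $[-2B,2B]$, we have
$$\|F_\ell(W,u)\|_\infty\le B^C,\tag{9}$$
$$\|F_\ell(W,u)-F_\ell(\tilde W,\tilde u)\|\le B^C\max_{j\le\ell}\Big(\|u^{(j)}-\tilde u^{(j)}\|+\sqrt n\,\|W^{(j)}-\tilde W^{(j)}\|\Big).\tag{10}$$
For (9), apply (2) with $x=y$ the root and $\xi=\zeta=e_i$. For (10), change one label at a time. The same entrywise bound handles a change of weight matrix. For a change of diagonal loop, delete the loop and apply (2), with $x$ its vertex, $\xi$ the change in the diagonal, $y$ the root and $\zeta$ an arbitrary unit vector. The first term of (10) carries no power of $n$, so no such powers accumulate with depth.

**Means.** Start from $\hat m^{(1)}=\beta^{(1)}$. At layer $\ell$, estimate every entry of $F_\ell(W,\hat m)$ within $\gamma$, by dividing the labels by $B^C$ and applying Theorem 5.5. Substitute the result into (8) to obtain $\hat m^{(\ell+1)}$. If $\ell<L$, clip its entries to $[-B,B]$, which does not increase the error. By (10) and induction,
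$$\|\hat m^{(L+1)}-\mu(\theta)\|\le B^C\sqrt n\,\gamma.$$
Take $\gamma=\varepsilon/(B^C\sqrt n)$. There are at most $Cn$ graph sums to estimate, which gives the stated time.

**Derivatives.** Shift one parameter by $t$, with $|t|\le t_0=(B^{C'}n)^{-1}$ for a large constant $C'$. By (8)–(10) and induction on the layer, every mean vector moves by at most $B^C\sqrt n\,|t|\le1$. The shifted network is therefore $2B$-bounded. Its expected output is a polynomial in $t$ of degree at most $C$. By Lagrange interpolation, the derivative at zero is a linear combination of $C+1$ values on $[0,t_0]$, with coefficients $O(1/t_0)$. Estimating these values, for each of the $O(n^2)$ parameters, costs a further factor of $B^Cn^{O(1)}$. ∎

**Random networks.** With independent $\mathcal N(0,2/n)$ weights and zero biases, the operator norms are at most 3 with high probability. If the first $\ell$ layers are $B$-bounded, then (8) and (9) show that $m_i^{(\ell+1)}$ is conditionally a centered Gaussian with variance at most $B^C$. A union bound and induction give the claim in Section 2.1.

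## S.5 Proof of Theorem 5.2

Let $f=M_\theta(\cdot)_i$ have degree at most $2d$, where $d$ is a constant. For a matrix $K$, put $\Delta_K=\frac12\sum_{j,j'}K_{jj'}\partial_j\partial_{j'}$. With $c_S=(d-|S|)!/d!$, define
$$\Phi(K_1,\dots,K_d)=\sum_{S\subseteq[d]}c_S\Big(\prod_{t\in S}\Delta_{K_t}f\Big)(0).\tag{11}$$
This is the polar form of $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}f$, and it is affine in each argument. For polynomials, $\mathbb Ep(X)=(e^{\Delta_I}p)(0)$. Expanding (11) and using $\binom{d-|S|}j(d-|S|-j)!=(d-|S|)!/j!$ gives
$$\Phi(I+G_1,\dots,I+G_d)=\sum_{S\subseteq[d]}c_S2^{-|S|}\Big\langle\mathbb E\nabla^{2|S|}f(X),\bigotimes_{t\in S}G_t\Big\rangle.\tag{12}$$
In particular, $\Phi(I,\dots,I)=\mathbb Ef(X)$.

**The estimator.** For each $t$, draw an independent hash expansion $I=\sum_hH_{t,h}$, now with independent uniform signs $\chi_j$. For $\mathbf h\in\{0,\dots,b\}^d$, define $\Phi_{\mathbf h}$ as follows. In each argument with $h_t=0$, evaluate at $H_{t,0}$. In each other argument, evaluate the linear part at $H_{t,h_t}$. Then $\mathbb Ef(X)=\sum_{\mathbf h}\Phi_{\mathbf h}$. We output the sum over $|\mathbf h|:=\sum_th_t\le J$.

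**Error.** By (12), $\Phi_{\mathbf h}$ is the sum of those summands for which $S$ contains the support of $\mathbf h$, where $G_t=H_{t,h_t}$ if $h_t>0$ and $G_t=H_{t,0}-I$ otherwise. Each $G_t$ is symmetric, with zero diagonal and mean zero. The products $\chi_j\chi_{j'}$ with $j<j'$ are orthonormal, so every matrix $A$ satisfies
$$\mathbb E\langle A,G_t\rangle^2\le2^{1-h_t}\sum_{j<j'}(A_{jj'}+A_{j'j})^2\le4\cdot2^{-h_t}\|A\|_F^2.$$
By independence, this bound can be applied to one tensor factor at a time. By (G2), $\|\mathbb E\nabla^jf\|_F^2\le j!\operatorname{Var}f$ for $j\ge1$. Hence, for $\mathbf h\ne0$,
$$\mathbb E\Phi_{\mathbf h}=0,\qquad\mathbb E\Phi_{\mathbf h}^2\le C2^{-|\mathbf h|}\operatorname{Var}f.$$
The estimator is thus unbiased, and $J=\log_2(C(b+1)^{2d}\varepsilon^{-2})$ gives the required error.

**Time.** We compute $\Phi_{\mathbf h}$ from (11). Expanding the activations into monomials writes $f$ as a constant number of tensor networks on trees, with a copy of the input on each leg. By splitting vertices along identity edges, we may assume that each leg has its own vertex and that all degrees, counting legs, are at most 3.

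A tree contributes to the summand $S$ of (11) only if it has $2|S|$ legs. Its contribution is a constant number of networks in which the legs are joined in pairs by the matrices $H_{t,h_t}$, $t\in S$. These are chords of total level at most $J$. By Lemma S.2(a), each network takes time $O(n^{k+8}2^{(1/2+8/k)J})$. There are at most $(b+1)^d$ choices of $\mathbf h$ and $n$ output coordinates. Taking $k=\lceil16/\delta\rceil$ completes the proof. ∎

## S.6 Proof of Theorem 5.3

We first treat $A$-smooth activations, enlarging $A$ so that $A\ge\max(B,4)$. For an integer $s\ge A$, "$\operatorname{poly}(s)$" means at most $s^C$, with $C$ depending only on $L$.

### Regularity of the pre-activations

Put $a=2L+1$ and $\lambda=A^a$. Call a scalar function $Y$ of the input *regular* if it is centered and $\|\nabla^jY\|_F\le(Aj)^{aj}$ everywhere, for all $j\ge1$. A regular function is $\lambda$-Lipschitz.

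**Lemma S.4.** Every $Y_i^{(\ell)}$ is regular.

*Proof.* Regard $\nabla^jZ^{(\ell)}$ as the linear map $v\mapsto\nabla^j(v\cdot Z^{(\ell)})$. We show that its norm is at most $(Aj)^{(2\ell-1)j}$, which is clear for $\ell=1$. By the chain rule,
$$\nabla^j(v\cdot\phi(Z))=\sum_\pi\sum_iv_i\phi^{(|\pi|)}(Z_i)\bigotimes_{S\in\pi}\nabla^{|S|}Z_i,$$
where $\pi$ ranges over the at most $j^j$ partitions of $[j]$. The inner sum applies to $v$ a diagonal matrix of norm at most $(Aj)^j$, then the isometry $e_i\mapsto e_i^{\otimes|\pi|}$, and then $\bigotimes_S\nabla^{|S|}Z$. Including the next weight matrix, the bound grows by at most $A\,j^j(Aj)^j\le(Aj)^{2j}$. ∎

### A stable rule for one neuron

Given $q$, let $\mathcal M_Y$ be the operator $F\mapsto\Pi_{\le q}(YF)$ on polynomials of degree at most $q$. It is linear in $Y$. By Hölder's inequality and (G3) with $p=4$,
$$\|\mathcal M_Y\|\le3^q\|Y\|_2.\tag{13}$$

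**Lemma S.5.** For each $s\ge A$, there are $r,q\le\operatorname{poly}(s)$ with the following property. From $r+1$ values of an $A$-smooth function $\psi$, one can compute a polynomial $p$ of degree at most $r$, with non-constant coefficients bounded by $2^{\operatorname{poly}(s)}$, such that
$$\|\psi(Y)-p(\mathcal M_Y)1\|_2\le2^{-s}\quad\text{for every regular }Y.$$

*Proof.* Subtracting a constant, assume that $\psi(0)=0$. Let $r$ be a large power of $s$, put $R=12\lambda\sqrt r$, and let $p$ be the degree-$r$ Chebyshev interpolant of $\psi$ on $[-R,R]$.

For $r\ge2j$, Jackson's theorem bounds the best uniform error on this interval by $(\pi R/r)^j\sup|\psi^{(j)}|$, and interpolation loses a factor of at most $r+2$ (Cheney, 1966). With $j=s^2$ and $r$ large, the error is at most $(r+2)r^{-s^2/4}\le2^{-s-2}$.

In particular, $|p|\le AR+1$ on the interval. The standard growth bounds for such polynomials show that the coefficients of $p$ are at most $(AR+1)3^r$, and that $|\psi(y)-p(y)|\le3AR(2|y|/R)^r$ for $|y|>R$. By (G4), $2\|Y\|_{2r}/R\le1/2$. Therefore
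$$\|\psi(Y)-p(Y)\|_2\le2^{-s-2}+3AR\,2^{-r}\le2^{-s-1}.$$

It remains to compare $p(Y)$ with $p(\mathcal M_Y)1$. Let $q\ge8r$ be a larger power of $s$. For $F$ of degree at most $q$, Hölder's inequality, (G3) and (G4) give
$$\|YF\|_2\le\|Y\|_{2q+2}\|F\|_{2+2/q}\le4e\lambda\sqrt q\,\|F\|_2\le q\|F\|_2.$$
By duality, $\|\Pi_{\le q}(YF)\|_2\le q\|F\|_2$ for all $F\in L^2$. So the errors $\eta_t=\|\mathcal M_Y^t1-Y^t\|_2$ satisfy
$$\eta_0=0,\qquad\eta_{t+1}\le q\eta_t+\|\Pi_{>q}Y^{t+1}\|_2.$$

For $t\le r$ and $j=4r$, the chain rule gives $\|\nabla^j(Y^t)\|_F\le j^jr^r(1+|Y|)^r(Aj)^{aj}$. This has $L^2$ norm at most $s^{C_1r}$, with $C_1$ independent of $q$. By (G2), $\|\Pi_{>q}Y^t\|_2\le(q/2)^{-2r}s^{C_1r}$. Hence $\eta_t\le r(4s^{C_1}/q)^r$ for $t\le r$. Given the bound on the coefficients, a sufficiently large power $q$ of $s$ makes $\|p(Y)-p(\mathcal M_Y)1\|_2\le2^{-s-1}$. ∎

### Propagation

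We prove the following by induction on $\ell$. For every $s\ge A$, one can compute in time $2^{\operatorname{poly}(s)}n^{O(1)}$ a vector $\hat m$ and a sum $\hat Y$ of open admissible diagrams such that
$$\mathbb E\|Z^{(\ell)}-\hat m-\hat Y\|^2=\|m^{(\ell)}-\hat m\|^2+\mathbb E\|Y^{(\ell)}-\hat Y\|^2\le4^{-s}n.\tag{14}$$
The sum has $2^{\operatorname{poly}(s)}$ diagrams, each with $\operatorname{poly}(s)$ edges and legs, and with a known bound $2^{\operatorname{poly}(s)}$ on the norms of its labels. Note that Theorem 5.5 estimates any sum of closed admissible diagrams of this kind, to accuracy $2^{-\operatorname{poly}(s)}$, within the allowed time.

The case $\ell=1$ is exact. For the inductive step, take $r$ and $q$ from Lemma S.5 with $2s$ in place of $s$. Then take $(\hat m,\hat Y)$ at layer $\ell$ with a precision parameter $s'$, chosen below.

First estimate each $\mathbb E\hat Y_i^2$ within $\lambda^2$, and replace $\hat Y_i$ by zero if the estimate exceeds $5\lambda^2$. A replaced coordinate had norm greater than $2\lambda$, while $\|Y_i^{(\ell)}\|_2\le\lambda$, so the error does not increase. Afterwards, $\|\hat Y_i\|_2\le3\lambda$ for all $i$.

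Let $p_i$ be the polynomial for $\psi_i=\phi_\ell(\hat m_i+\cdot)$, and put $V_i=p_i(\mathcal M_{\hat Y_i})1$. By (13) and a telescoping sum, the map $Y\mapsto p_i(\mathcal M_Y)1$ is $2^{\operatorname{poly}(s)}$-Lipschitz on the $L^2$ ball of radius $3\lambda$. This constant does not depend on $s'$. Therefore
$$\|X_i^{(\ell)}-V_i\|_2\le A|m_i^{(\ell)}-\hat m_i|+4^{-s}+2^{\operatorname{poly}(s)}\|Y_i^{(\ell)}-\hat Y_i\|_2.$$
For a suitable $s'=\operatorname{poly}(s)$, the root mean square of the right side over $i$ is at most $3\cdot4^{-s}$.

By Lemma S.1, $V$ is the known vector of constant coefficients plus a sum of admissible diagrams of the allowed number and size. Replace the sum of the closed diagrams by an estimate with entrywise error $4^{-s}$, and apply the next affine map. The root mean square error is then at most $4B\cdot4^{-s}\le2^{-s}$, which proves (14) at layer $\ell+1$.

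Taking $\ell=L+1$ and $s=\lceil\max(A,\log_2\frac1\varepsilon)\rceil$ proves the smooth case.

### Lipschitz activations

Put $\tau=\varepsilon/(2LB^L)$, and replace each activation $\phi$ by $\tilde\phi(y)=\mathbb E\phi(y+\tau\xi)$, where $\xi\sim\mathcal N(0,1)$. Since $|\tilde\phi-\phi|\le\tau$, the output changes by at most $LB^L\tau\sqrt n=\varepsilon\sqrt n/2$ on every input. Gaussian integration by parts gives $|\tilde\phi^{(j)}|\le\tau^{1-j}\sqrt{(j-1)!}$, so $\tilde\phi$ is $\tau^{-1}$-smooth.

Now apply the smooth case with error $\varepsilon/2$. By (13), the interpolation values in Lemma S.5 are needed only to accuracy $2^{-\operatorname{poly}(s)}$. Riemann sums with $2^{\operatorname{poly}(s)}$ evaluations of $\phi$ provide this. ∎

## S.7 Proof of Proposition 5.4

Let $\eta(u)=\operatorname{ReLU}(u)-\operatorname{ReLU}(u-1)$. It takes values in $[0,1]$ and equals $\mathbb 1[u\ge1]$ on the integers. Simulate each gate of the circuit, and each wire passing through a layer, by applying $\eta$ to an integer affine form. Use $\eta(100SX_j)$ as the $j$th input.

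With probability at least $0.99$, all the inputs equal the uniform bits $\mathbb 1[X_j>0]$. This gives a ReLU network of constant depth, with width and weights polynomial in $S$, one of whose outputs has expectation within $0.01$ of the acceptance probability.

By positive homogeneity, we can rescale the weights and biases so that every weight matrix has norm at most 2. This divides the output by a known factor $S^{O(1)}$. An estimate with $\varepsilon=S^{-O(1)}$ therefore determines the acceptance probability within $1/10$. The implied constants depend only on the depth, and $\gamma$ is arbitrary, so the conclusion follows. ∎
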